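\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Th}{\Theta}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\bw}{\mathbf w}
\newcommand{\tx}{\tilde x}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf Forward-Backward Control with Uncontrolled Non-Degenerate Noise:\\ A $C^{3/2}$ Threshold for Uniqueness of Equilibria}
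\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Wang, Yong and Zhou proved that the equilibrium HJB equation of a controlled forward-backward stochastic differential equation is uniquely solvable when the data are smooth and bounded and the diffusion is uncontrolled and non-degenerate. Their proof differentiates the cost twice in the backward state $y\in\R^m$. We determine how far this can be lowered on the scale $C^{1,\beta}$, $0\le\beta\le1$, keeping the other data smooth and bounded. Suppose that the Hamiltonian has a unique, smooth minimizer. Then a continuous equilibrium strategy exists for every $\beta$. If the control may enter the generator of the backward equation, uniqueness holds for all data if and only if $\beta=1$. If it does not enter the generator, uniqueness holds for all data if and only if $\beta\ge\frac12$ when $m\ge2$, and it holds for every $\beta$ when $m=1$. For minimizers of class $C^{1,\gamma-1}$, $1<\gamma\le2$, or Lipschitz minimizers ($\gamma=1$), the exponent $\frac12$ becomes $1/\gamma$. Below this threshold we construct a problem with a continuum of classical solutions on every horizon. The exponent $\frac12$ is sharp even for drift control of a Brownian motion, with a quadratic running cost and a function of two Fourier coefficients of the terminal law.

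\medskip
\noindent{\bf Keywords.} Time-inconsistency, forward-backward stochastic differential equation, equilibrium HJB equation, non-uniqueness, H\"older threshold.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N70, 60H10, 35K58, 35A02.

\section{Introduction}

Fix a horizon $T>0$, an $n$-dimensional Brownian motion $W(\cdot)$ with its augmented filtration, and a nonempty compact set $U\subset\R^\ell$. A progressively measurable $U$-valued control $u(\cdot)$ drives the forward-backward stochastic differential equation (FBSDE, for short)
\begin{equation}\label{state}
\left\{\begin{aligned}
&dX(s)=b(s,X(s),u(s))ds+\sigma(s,X(s))dW(s),\\
&dY(s)=-g(s,X(s),u(s),Y(s),Z(s))ds+Z(s)dW(s),\\
&X(t)=x,\qquad Y(T)=h(X(T)),
\end{aligned}\right.
\end{equation}
with values in $\R^n\times\R^m\times\R^{m\times n}$. Its cost is $J(t,x;u(\cdot))=Y^0(t)$, where $Y^0$ solves the scalar backward stochastic Volterra integral equation
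\begin{align}
Y^0(r)&=h^0(r,X(r),X(T),Y(r))-\int_r^TZ^0(r,s)dW(s)\nonumber\\
&\quad+\int_r^Tg^0\big(r,s,X(r),X(s),u(s),Y(s),Z(s),Y^0(s),Z^0(r,s)\big)ds,\qquad r\in[t,T].\label{cost}
\end{align}
Our examples of non-uniqueness need only the Bolza type special case
\begin{equation}\label{bolza}
J(t,x;u(\cdot))=\E_t\int_t^Tg^0(u(s))ds+G(Y(t)).
\end{equation}
Minimizing $J$ is a time-inconsistent problem. One therefore looks for an {\it equilibrium strategy}, that is, a feedback which cannot be improved to first order by deviating on a short initial interval.

Wang--Yong--Zhou \cite{WYZ} introduced this framework and derived its equilibrium Hamilton--Jacobi--Bellman (HJB, for short) equation. They proved that the equation has a unique classical solution for smooth bounded data and non-degenerate $\sigma$. Compared with the earlier equation of Yong \cite{Yong12}, theirs has a new term: the derivative of the cost in the backward variable $y$, evaluated along the unknown backward state. This term makes sense for $C^1$ costs, but the fixed point argument of \cite{WYZ} uses two derivatives in $y$. This raises the following question.

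\medskip
{\bf Problem (U).} For which $\beta\in[0,1]$ does $C^{1,\beta}$ regularity of $h^0$ in $y$ guarantee a unique equilibrium strategy?
\medskip

If the control acts directly on $Y$, an example of Peano type shows that no $\beta<1$ is enough.

\begin{example}\label{peano}
Let $n=m=1$, $b=0$, $\sigma=1$, $h=0$, $U=[-\frac\pi2,\frac\pi2]$ and $g=\sin u$. Take \eqref{bolza} with $g^0=1-\cos u$. By Theorem \ref{thm:ver} below, a continuous deterministic control is an equilibrium if $u(s)=-\arctan G'(Y(s))$. Choose a compactly supported $G$, smooth away from $0$, with
$$G=0\ \hbox{ on }(-\infty,0],\qquad \frac{-G'(y)}{\sqrt{1+G'(y)^2}}=y\log^2y\ \hbox{ on }(0,e^{-2}].$$
Then $G\in C^{1,\beta}$ for all $\beta<1$. The equilibrium condition becomes $\dot Y=-Y\log^2Y$, $Y(T)=0$. For each $\lambda\in[0,T\wedge\frac12]$ it is satisfied by $Y(s)=e^{-1/(\lambda-s)}{\bf 1}_{\{s<\lambda\}}$.
\end{example}

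The noise plays no role in this example. However, when $Y$ represents conditional moments of $X(T)$, prices of claims on $X$, or risk measures of $X(T)$, the generator $g$ does not contain $u$. The control then reaches $Y$ only through a non-degenerate diffusion, and the answer changes. Our main results are as follows. They assume that $\sigma$ is non-degenerate, that the data other than $h^0$ are smooth and bounded, and that strategies are continuous.

\begin{enumerate}[(i)]
\item If the Hamiltonian has a unique, locally Lipschitz minimizer, an equilibrium exists for every $\beta\in[0,1]$.
\item Let $g$ be independent of $u$ and let the minimizer be smooth. Then the equilibrium is unique if $\beta\ge\frac12$. For $m=1$ it is unique for every $\beta\ge0$.
\item For $m\ge2$ the exponent $\frac12$ cannot be lowered. One function $G$, belonging to $C^{1,\beta}$ for all $\beta<\frac12$, produces a continuum of equilibria with strictly ordered costs. If the minimizer has only $\gamma\in[1,2]$ derivatives, the exact threshold for $m\ge2$ is $\beta=1/\gamma$.
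\item The threshold $\frac12$ already occurs for $m=4$, $g=0$, $dX=u\,ds+\sqrt2\,dW$ and running cost $\frac12u^2$, with unconstrained controls and bounded strategies.
\end{enumerate}

Here is an informal explanation. Write $Y(s)=\Th(s,X(s))$ and consider \eqref{bolza}. If $g$ does not contain $u$, the controller sees $\nabla G$ only through $\partial_x[G(\Th(s,x))]$. Moving the curve $x\mapsto\Th(s,x)$ sideways by a distance $\rho$ can add to this derivative an oscillation of amplitude $\rho^\beta$ and wavelength $\rho$. The noise averages out the oscillation but not its square, which has size $\rho^{2\beta}$ and can push the curve further sideways. This feedback fails to be Lipschitz precisely when $\beta<\frac12$. When $m=1$ there is no sideways direction.

Section \ref{sec:main} contains the precise statements, and Section \ref{sec:comp} relates them to the literature. Verification and existence are treated in Section \ref{sec:ver}. The uniqueness proof and the constructions occupy Section \ref{sec:proofs}.

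\section{The Main Results}\label{sec:main}

\subsection{Preliminaries: Notations and Linear Estimates}

We write $\|\cdot\|$ for the supremum norm, $\|\cdot\|_1$ for the $L^1$ norm, and $K$ for positive constants whose value may change. By ``$0$-H\"older'' we mean uniformly continuous. The space $C_b^{1,\beta}$ consists of the bounded functions with a bounded, $\beta$-H\"older gradient. The parameters of $h^0(t,\tx,x,y)$ are collected in $\zeta=(t,\tx,y)$. For row vectors $P\in\R^{1\times n}$, $q\in\R^{1\times m}$ and for $Q=(y,z,y^0,z^0)$, put
$$H(s,x,u,Q,P,q)=Pb(s,x,u)+qg(s,x,u,y,z)+g^0(s,s,x,x,u,y,z,y^0,z^0).$$
Let $\beta\in[0,1]$ and $\gamma\in[1,2]$.

\medskip\noindent
{\bf(H1).} The maps $b,\sigma,g,g^0,h$ are defined for all $u\in\R^\ell$ and all time arguments in $[0,T]$. They are smooth, and bounded together with each of their derivatives. Moreover $a:=\frac12\sigma\sigma^\top\ge\lambda_0I$ for some $\lambda_0>0$.

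\medskip\noindent
{\bf(H2)$_\beta$.} As a function of $\zeta$ with values in $C^2_b(\R^n)$, the map $h^0$ is differentiable in $(\tx,y)$, and $h^0,h^0_{\tx},h^0_y$ are bounded and $\beta$-H\"older. In addition, $h^0_{\tx}$ is uniformly Lipschitz in $y$, and $h^0_y$ is uniformly Lipschitz in $\tx$.

\medskip\noindent
{\bf(H3)$_\gamma$.} The function $H(s,x,\cdot\,,Q,P,q)$ has a unique minimizer $\psi(s,x,Q,P,q)$ in $U$. On each set $\{|Q|+|P|+|q|\le M\}$, the map $\psi$ is Lipschitz and, if $\gamma>1$, the derivative $\psi_P$ exists and is $(\gamma-1)$-H\"older.

\medskip
For the cost \eqref{bolza}, (H2)$_\beta$ simply says that $G\in C_b^{1,\beta}$. Smooth minimizers correspond to $\gamma=2$.

Let $\cL w={\rm tr}[aw_{xx}]$. Let $\Gamma(s,x;r,\xi)$ be the fundamental solution of $\partial_s+\cL$, and let $S_{s,r}$ be the integral operator with this kernel. Under (H1), the operators $S_{s,r}$ are uniformly bounded on $C_b^k$ for $k\le2$. The classical Gaussian bounds \cite[Chapter 9]{Friedman} give
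\begin{equation}\label{gauss}
\|D_x^iD_\xi^j\Gamma(s,x;r,\cdot)\|_1\le K(r-s)^{-(i+j)/2},\qquad i+j\le2.
\end{equation}
For $\varphi\in C^2_b$ and a bounded Borel {\it source} $f$, the {\it mild solution} of $w_s+\cL w+f=0$, $w(T)=\varphi$, is
$$w(s)=S_{s,T}\varphi+\int_s^TS_{s,r}f(r)dr.$$
It is classical for $s<T$ if $f$ is H\"older \cite[Chapter 1]{Friedman}. We shall use the increasing modulus
$$\mu(d)=d\log(e+1/d),\qquad\hbox{for which}\quad\int_0^1\frac{dr}{\mu(r)}=\infty.$$

\begin{lemma}\label{lem:lin}
Let {\rm(H1)} hold, let $w$ be as above, and put $M=\|\varphi\|_{C^2}+\|f\|$. Then
\begin{equation}\label{C1}
\|w(s)\|_{C^1}\le K\|\varphi\|_{C^1}+K\int_s^T\frac{\|f(r)\|}{\sqrt{r-s}}dr,\qquad|w_x(s,x)-w_x(s,x')|\le KM\mu(|x-x'|).
\end{equation}
Both $w$ and $w_x$ are H\"older in $(s,x)$, with a fixed exponent and constant $KM$. If $f$ is continuous except at finitely many times, and $dX=B\,ds+\sigma(s,X)dW$ with $B$ bounded and progressively measurable, then
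\begin{equation}\label{ito}
dw(s,X(s))=(w_xB-f)ds+w_x\sigma\,dW(s).
\end{equation}
\end{lemma}

\begin{proof}
The estimates \eqref{C1} follow from \eqref{gauss} and $\int_0^T\min(r^{-1/2},d/r)dr\le K\mu(d)$. For $s<s'$ we have $w(s)-w(s')=(S_{s,s'}-I)w(s')+\int_s^{s'}S_{s,r}f\,dr$, which is bounded by $KM(s'-s)^{1/2}$. Interpolation with \eqref{C1} gives the time regularity of $w_x$. For \eqref{ito}, mollify $f$ and $\varphi$, apply It\^o's formula, and pass to the limit by bounded convergence.
\end{proof}

\subsection{Equilibrium Strategy and Equilibrium HJB Equation}

For any Borel feedback $u(s)=\Psi(s,X(s))$, the forward equation has a unique strong solution, since its drift is bounded and $\sigma$ is Lipschitz and non-degenerate \cite{Ver}. The two backward equations have Lipschitz generators and bounded free terms, so they are uniquely solvable \cite{Yong08}.

\begin{definition}
A continuous map $\Psi:[0,T]\times\R^n\to U$ is an {\it equilibrium strategy} if
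$$\liminf_{\e\downarrow0}\frac{J(t,x;\Psi^\e)-J(t,x;\Psi)}\e\ge0\qquad\hbox{for all }(t,x,u)\in[0,T)\times\R^n\times U,$$
where $\Psi^\e$ equals $u$ at times in $[t,t+\e)$ and equals $\Psi$ at all other times.
\end{definition}

Conditioning on the information at time $t$ shows that such a strategy is also an equilibrium in the sense of \cite[Definition 2.6]{WYZ}.

Given a Borel $\Psi$, consider the following system for $\Th(s,x)$ and $\Th^0(\zeta;s,x)$:
\begin{equation}\label{eval}
\left\{\begin{aligned}
&\Th_s+\cL\Th+\Th_xb(s,x,\Psi)+g(s,x,\Psi,\Th,\Th_x\sigma)=0,\\
&\Th^0_s+\cL\Th^0+\Th^0_xb(s,x,\Psi)+g^0(t,s,\tx,x,\Psi,\Th,\Th_x\sigma,V,\Th^0_x\sigma)=0,\\
&\Th(T,x)=h(x),\qquad\Th^0(\zeta;T,x)=h^0(t,\tx,x,y).
\end{aligned}\right.
\end{equation}
Here a superscript $d$ means evaluation at the diagonal parameter $\zeta=(s,x,\Th(s,x))$, and
\begin{equation}\label{diag}
V=(\Th^0)^d,\qquad q=(\Th^0_y)^d,\qquad P=(\Th^0_x)^d+q\Th_x,\qquad Q=\big(\Th,\Th_x\sigma,V,(\Th_x^0)^d\sigma\big).
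\end{equation}
Solutions are understood to be mild, with $\Th,\Th_x,\Th^0,\Th^0_x$ bounded and continuous. The {\it equilibrium HJB equation} of \cite{WYZ} is \eqref{eval} together with
\begin{equation}\label{hjb}
\Psi(s,x)=\psi\big(s,x,Q(s,x),P(s,x),q(s,x)\big).
\end{equation}
Only the values for $t\le s$ matter, but it is convenient to solve for all $t,s\in[0,T]$.

\begin{theorem}\label{thm:ver}
Let {\rm(H1)} and {\rm(H2)$_\beta$} hold for some $\beta\in[0,1]$.
\begin{enumerate}[\rm(i)]
\item A continuous $U$-valued $\Psi$ is an equilibrium strategy if and only if $\Psi(s,x)$ minimizes $H(s,x,\cdot\,,Q,P,q)$ over $U$ at every $(s,x)$.
\item Under {\rm(H3)$_1$}, equilibrium strategies correspond one-to-one to solutions of \eqref{eval}--\eqref{hjb}, and at least one exists. If $\beta>0$, every solution is classical for $s<T$.
\end{enumerate}
\end{theorem}

\subsection{Uniqueness and Non-Uniqueness}

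\begin{theorem}\label{thm:uni}
Let {\rm(H1)}, {\rm(H2)$_\beta$} and {\rm(H3)$_\gamma$} hold. The equilibrium strategy is unique in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $\beta=1$;
\item $g$ is independent of $u$, and $\beta\gamma\ge1$;
\item $g$ is independent of $u$, $m=1$, and $\gamma=2$.
\end{enumerate}
\end{theorem}

The next theorem is our main result. It shows that the condition $\beta\gamma\ge1$ cannot be relaxed.

\begin{theorem}\label{thm:non}
Let $\gamma\in[1,2]$, $n\ge1$ and $m\ge2$. There are time-independent data satisfying {\rm(H1)} and {\rm(H3)$_\gamma$}, with $\sigma=\sqrt2I$, with $g$ independent of $u$, and with a cost \eqref{bolza} in which
$$G\in C_b^{1,\beta}(\R^m)\qquad\hbox{for every }\beta<1/\gamma,$$
that have the following property. For some $\tau_1>0$ and every $T>0$, there are equilibrium strategies $\Psi^\lambda$, $0\le\lambda\le T\wedge\tau_1$, each given by a classical solution of \eqref{eval}--\eqref{hjb}, such that $\lambda\mapsto J(0,x;\Psi^\lambda)$ is strictly increasing for every $x$.

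For $\gamma=2$ the minimizer is $C^\infty$. For $\gamma=1$ and $n=1$ one may take $U=[0,1]$, with $b=u$ and $g^0=\frac12u^2$ on $U$.
\end{theorem}

Example \ref{peano} extends to all $n,m$ by adding idle components. Together with the two theorems, it answers Problem (U) for smooth minimizers.

\begin{corollary}\label{cor:table}
Fix $n$, $m$, $T$ and $\beta\in[0,1]$. In each class below, all data satisfying {\rm(H1)}, {\rm(H2)$_\beta$} and {\rm(H3)$_2$} have a unique equilibrium strategy if and only if $\beta$ satisfies the stated condition.
\begin{center}\upshape
\begin{tabular}{l|c}
Class of data&Condition\\\hline
$g$ may depend on $u$, \ $m\ge1$&$\beta=1$\\
$g$ independent of $u$, \ $m\ge2$&$\beta\ge1/2$\\
$g$ independent of $u$, \ $m=1$&$\beta\ge0$
\end{tabular}
\end{center}
\end{corollary}

The example also limits the estimates that can hold for smooth costs.

\begin{corollary}\label{cor:inst}
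Take the data of Theorem \ref{thm:non} with $\gamma=2$, and let $T\le\tau_1/2$. There are smooth terminal data $h^i_k(x)$ and $h_k^{0,i}=F^i_k(x)+G_k(y)$, $i=1,2$, such that $h^i_k\to h$ and $F_k^i\to0$ in $C^2_b$, and $G_k\to G$ in $C_b^{1,\beta}$ for every $\beta<\frac12$, while the costs at time $0$ of the two unique equilibria stay a fixed positive distance apart.
\end{corollary}

Finally, non-uniqueness requires neither a nonzero generator nor a nonlinear minimizer.

\begin{theorem}\label{thm:mom}
Let $U=\R$, $T>0$, $G:\mathbb C^2\to\R$, and consider
$$dX(s)=u(s)ds+\sqrt2\,dW(s),\qquad J=\E_t\int_t^T\tfrac12u(s)^2ds+G\big(\E_te^{iX(T)},\,\E_te^{2iX(T)}\big).$$
If $G\in C_b^{1,1/2}$, there is at most one bounded continuous equilibrium strategy. On the other hand, for each $T$ there is a compactly supported $G$, belonging to $C_b^{1,\beta}$ for all $\beta<\frac12$, for which there are at least two.
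\end{theorem}

\begin{remark}
We do not settle the case where $m=1$, $g$ is independent of $u$, $\gamma<2$ and $\beta\gamma<1$. We also make no attempt to minimize the regularity of $h^0$ in the variables other than $y$.
\end{remark}

\section{Comparisons with the Existing Results}\label{sec:comp}

\subsection{Comparison with Wang--Yong--Zhou \cite{WYZ}}

The closest earlier result is \cite[Theorem 2.10]{WYZ}, numbered as in the arXiv version. It assumes a smooth minimizer and is proved in a space of functions with two bounded derivatives in $y$. Case (a) of Theorem \ref{thm:uni} is essentially that result, and we include it for completeness. The verification argument of \cite{WYZ} also uses $\Th^0_{yy}$, through It\^o's formula, so we give a different one. Our (H3) treats $P$ as an independent variable, whereas \cite{WYZ} writes the minimizer as a function of the separate factors in \eqref{diag}. Keeping track of this structure is what makes cases (b) and (c) possible.

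\subsection{Comparison with Other Works on Equilibria}

For non-exponential discounting with uncontrolled diffusion, Yong \cite{Yong12} proved well-posedness of the equilibrium HJB equation. Hern\'andez--Possama\"\i\ \cite{HP} proved uniqueness of equilibria in a non-Markovian setting. Recently, L\"u--Ma--Wang \cite{LMW} obtained global well-posedness with controlled non-degenerate diffusion, for smooth costs depending on the initial time and a Lipschitz minimizer. Their cost has no backward variable. Huang--Yu--Zhang \cite{HYZ} proved existence and uniqueness for an entropy-regularized equilibrium system.

Multiplicity of equilibria is known in other settings, such as deterministic growth over an infinite horizon \cite{EL} and mean-variance investment over a random horizon \cite{LLLY}. Our examples have a fixed horizon, constant non-degenerate noise and a unique minimizer of the Hamiltonian, and they are matched by a uniqueness theorem. The problem in Theorem \ref{thm:mom} is of the type studied by Bj\"ork--Khapko--Murgoci \cite{BKM}, with Fourier coefficients in place of the mean. We are not aware of an earlier determination of these thresholds.

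\subsection{Sources of the Techniques}

The proof of case (b) multiplies a $(1-\beta)$-H\"older function by the derivative of a $\beta$-H\"older function. This is the borderline case of Young's condition \cite{Young}. We estimate the product by a dyadic decomposition, as in paraproduct calculus, and absorb the logarithmic loss by Osgood's lemma. Both tools are presented in \cite{BCD}. Producing a prescribed mean effect from the square of a fast oscillation is an idea familiar from convex integration \cite{DS}, although we need no iteration scheme.

\section{Verification Theorem and Existence}\label{sec:ver}

Assume (H1) and (H2)$_\beta$. We first obtain bounds that do not depend on the strategy.

\begin{lemma}\label{lem:eval}
For every Borel $\Psi:[0,T]\times\R^n\to\R^\ell$, system \eqref{eval} has a unique solution, and $\Th^0$ is $C^1$ in $(\tx,y)$. The vector $\bw=(\Th,\Th^0,\Th^0_{\tx},\Th^0_y)$ is a mild solution of
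\begin{equation}\label{w}
\bw_s+\cL\bw+f=0,\qquad f=F(t,\tx,s,x,\Psi,\Th,V,\bw_x),\qquad\bw(T)=(h,h^0,h^0_{\tx},h^0_y),
\end{equation}
where $F$ is a fixed smooth map whose derivatives are bounded when $\bw_x$ is bounded. The following hold uniformly in $\Psi$ and in the remaining variables.
\begin{enumerate}[\rm(i)]
\item The functions $\bw,\bw_x,f$ are bounded, and $\bw_x$ has modulus $K\mu$ in $x$.
\item The functions $\bw,\bw_x$ are H\"older in $(s,x)$ and $\beta$-H\"older in $\zeta$.
\item The functions $\Th^0,\Th^0_x$ are Lipschitz in $(\tx,y)$. Moreover $\Th^0_{\tx}$ is Lipschitz in $y$, and $\Th^0_y$ is Lipschitz in $\tx$.
\end{enumerate}
\end{lemma}

\begin{proof}
The source of the first equation in \eqref{eval} is Lipschitz in $(\Th,\Th_x)$. Once $\Th$ is known, the second source is Lipschitz in $(\Th^0,\Th^0_x)$ for the supremum norm over $(\zeta,x)$. By \eqref{C1}, both equations are solved by contraction in the norm $\sup e^{-M(T-s)}(|w|+|w_x|)$, with $M$ large.

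Now freeze $\Psi,\Th,V$. For each $\zeta$, the function $\Th^0(\zeta;\cdot)$ is the fixed point of a uniform contraction that is $C^1$ in $(\tx,y)$ and in the unknown. Hence it is $C^1$ in $(\tx,y)$. A derivative $w=\partial\Th^0$ in one of these parameters has source
\begin{equation}\label{der}
w_xb+g^0_{z^0}\cdot(w_x\sigma)+\partial g^0.
\end{equation}
The last term is zero for a derivative in the parameter $y$, because that parameter enters only the terminal condition. This proves \eqref{w}, with $|F|\le K(1+|\bw_x|)$.

Lemma \ref{lem:lin} and Gr\"onwall's inequality with kernel $(r-s)^{-1/2}$ give (i) and the regularity in $(s,x)$. Subtracting the equations for two parameters gives
$$\|\bw(\zeta;s)-\bw(\zeta';s)\|_{C^1}\le K\big(\|\bw(\zeta;T)-\bw(\zeta';T)\|_{C^1}+|\zeta-\zeta'|\big),$$
which proves (ii). The first part of (iii) follows from (i). It implies that the coefficients in \eqref{der} are Lipschitz in $(\tx,y)$. The same subtraction, applied to \eqref{der} alone, then gives the rest of (iii).
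\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
(i) Let $\Psi$ be $U$-valued and continuous except at finitely many times. Formula \eqref{ito} shows that $Y=\Th(s,X)$ and $Z=\Th_x\sigma$. Apply it also to $\Th^0$ on $[r,T]$, with the parameter $\zeta_r=(r,X(r),Y(r))$, which is known at time $r$. We find that
$$Y^0(r)=V(r,X(r)),\qquad Z^0(r,s)=\Th^0_x(\zeta_r;s,X(s))\sigma(s,X(s))$$
solve \eqref{cost}. Thus $J(t,x;\Psi)=V(t,x)$.

Let $\Psi$ now be continuous, fix $(t,x,u)$, and let $\delta$ denote the change caused by replacing $\Psi$ with $\Psi^\e$. We have $\delta\bw=0$ for $s\ge t+\e$. Since the sources are bounded,
$$|\delta\bw|+|\delta V|\le K\e,\qquad|\delta\bw_x|\le K\sqrt\e\qquad\hbox{on }[t,t+\e].$$
With $\zeta_\e=(t,x,\Th^\e(t,x))$, differentiability in $y$ gives
$$\delta V(t,x)=\delta\Th^0(\zeta_\e;t,x)+q(t,x)\delta\Th(t,x)+o(\e).$$
Moreover, $\delta\bw(t)=\int_t^{t+\e}S_{t,r}\delta f(r)dr$. By the preceding bounds and the continuity of $\Psi,\bw,\bw_x$,
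$$\e^{-1}\delta\Th(t,x)\to\big[\Th_xb+g\big]^u_{\Psi(t,x)},\qquad\e^{-1}\delta\Th^0(\zeta_\e;t,x)\to\big[(\Th^0_x)^db+g^0\big]^u_{\Psi(t,x)}.$$
The brackets denote increments in the control argument, all other arguments being the unperturbed diagonal values at $(t,x)$. Therefore
$$\lim_{\e\downarrow0}\frac{J(t,x;\Psi^\e)-J(t,x;\Psi)}\e=H(t,x,u,Q,P,q)-H(t,x,\Psi(t,x),Q,P,q).$$
This proves (i) for $t<T$. The minimizing property extends to $t=T$ by continuity.

(ii) Denote the right side of \eqref{hjb} by $\mathcal T\Psi$. By Lemma \ref{lem:eval}, the functions $\mathcal T\Psi$, for all Borel $\Psi$, share a modulus of continuity. In particular, every fixed point of $\mathcal T$ is continuous, and (i) gives the correspondence.

Consider the functions that have this modulus and take values in the convex hull of $U$. They form a convex set which is compact for locally uniform convergence and is mapped into itself by $\mathcal T$. Suppose that $\Psi_k\to\Psi$ in this set. By Lemma \ref{lem:eval}, every subsequence of $(\bw_k,\partial_x\bw_k)$ has a locally uniformly convergent subsequence. Dominated convergence and uniqueness for \eqref{eval} identify the limit as $(\bw,\bw_x)$. Hence $\mathcal T$ is continuous, and the Schauder--Tychonoff theorem gives a fixed point.

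If $\beta>0$, every fixed point is H\"older. So are the sources in \eqref{eval}, and the solution is classical.
\end{proof}

\section{Some Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:uni}}

Take two equilibria, indexed by $i=1,2$, and let $\delta$ denote the first minus the second. Set
$$D_0(r)=\sup_{s\ge r}\sup_{\zeta,x}|\delta\bw(\zeta;s,x)|,\qquad D_1(r)=\sup_{s\ge r}\sup_{\zeta,x}|\delta\bw_x(\zeta;s,x)|.$$
When $\beta<1$, the source difference $\delta f$ has no pointwise Lipschitz bound in terms of $D_0+D_1$. We prove instead that, for all $\zeta,r$ and all $\phi\in W^{1,1}(\R^n)$,
\begin{equation}\label{key}
\Big|\int\phi(x)\,\delta f(\zeta;r,x)dx\Big|\le K\|\nabla\phi\|_1D_0(r)+K\|\phi\|_1\big[\mu(D_0(r))+D_1(r)\big].
\end{equation}

\medskip\noindent{\bf Step 1. Estimate \eqref{key} implies uniqueness.}
Suppose that $D_0(T_1)=0$, as is the case for $T_1=T$. Then $\delta f=0$ after time $T_1$. Let $0\le T_1-s\le\tau$. Apply \eqref{key} with $\phi=\Gamma(s',x;r,\cdot)$, integrate in $r$, and take the supremum over $s'\in[s,T_1]$. Since $D_0$ and $D_1$ are non-increasing, \eqref{gauss} gives
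$$D_0(s)\le K\sqrt\tau D_0(s)+K\int_s^{T_1}\big[\mu(D_0(r))+D_1(r)\big]dr.$$

Next take $\phi=\Gamma_{x_j}(s',x;r,\cdot)$, and suppose that $d=D_0(s)>0$. Because $\delta f$ is bounded, the times $r-s'\le d^2$ contribute at most $Kd$ to $\delta\bw_x(s')$. At the other times we use \eqref{key}. Its first term is at most $Kd/(r-s')$, and so contributes at most $K\mu(d)$. Consequently
$$D_1(s)\le K\mu(D_0(s))+K\sqrt\tau D_1(s).$$
This also holds if $D_0(s)=0$, since then $D_1(s)=0$.

For a small $\tau$ independent of $T_1$, the two inequalities yield $D_0(s)\le K\int_s^{T_1}\mu(D_0(r))dr$. Osgood's lemma gives $D_0(s)=0$. Finitely many repetitions cover $[0,T]$.

\medskip\noindent{\bf Step 2. Reductions, and case (a).}
Fix $(\zeta,r)$ and one component of $f$. We may assume that $D_0=D_0(r)>0$. Write $O(D)$ for a function bounded by $K(D_0+D_1)$. Such functions satisfy \eqref{key}. Put $R^i=(Q^i,\bw^i_x)$. By Lemma \ref{lem:eval}, each $R^i$ is bounded with modulus $K\mu$ in $x$, and
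$$\delta R=O(D),\qquad\delta\big[(\Th^0_{\tx})^d\big]=O(D).$$
If $\beta=1$, then also $\delta q=O(D)$. Hence $\delta P$, $\delta\Psi$ and $\delta f$ are $O(D)$, which settles (a).

In the remaining cases $g$ is independent of $u$, so $\psi$ is independent of $q$. Substituting \eqref{hjb} into \eqref{w}, we can write
$$f^i=\tilde F(x,R^i,P^i).$$
For bounded $(R,P)$, the map $\tilde F$ is Lipschitz, and $\tilde F_P$ is $(\gamma-1)$-H\"older if $\gamma>1$.

\medskip\noindent{\bf Step 3. Case (b).}
The case $\gamma=1$ is contained in (a). Otherwise, lowering $\beta$ if necessary, assume that $\beta=1/\gamma<1$. Put $v=\delta V$. The chain rule gives $V_x=(\Th^0_{\tx})^d+P$, so $\delta P=\nabla v+O(D)$. Hence
$$\delta f=A\cdot\nabla v+O(D),\qquad A=\int_0^1\tilde F_P(x,R^1,P^2+l\,\delta P)dl.$$
The functions $R^i$ and $P^i$ are $\beta$-H\"older in $x$. Thus $A$ is bounded and H\"older with exponent $\beta(\gamma-1)=1-\beta$.

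Next, write
$$v=\delta\Th^0(r,x,\Th^1;r,x)+\Big(\int_0^1\Th^{0,2}_y(r,x,\Th^2+l\,\delta\Th;r,x)dl\Big)\delta\Th.$$
The total $x$-derivative of the first term is $O(D)$. The integral in the second term is bounded and $\beta$-H\"older in $x$. Therefore $|v|\le KD_0$, $|\nabla v|\le K$, and
$$|v(x)-v(x')|\le K\big(D_0|x-x'|^\beta+D_1|x-x'|\big),\qquad|x-x'|\le1.$$

Let $A_j,v_j$ be mollifications at scale $2^{-j}$. Put $A^{(0)}=A_0$ and $A^{(j)}=A_j-A_{j-1}$ for $j\ge1$. With $c_j=2^{-j(1-\beta)}$, we have
$$|A^{(j)}|+2^{-j}|\nabla A^{(j)}|\le Kc_j,\qquad|\nabla v_j|+2^j|v-v_j|\le K(D_0/c_j+D_1),\qquad|v-v_j|\le KD_0.$$
Integration by parts gives
\begin{align*}
\Big|\int\phi A^{(j)}\cdot\nabla v\Big|&=\Big|\int\phi A^{(j)}\cdot\nabla v_j-\int(v-v_j)\big(\phi\,{\rm div}A^{(j)}+A^{(j)}\cdot\nabla\phi\big)\Big|\\
&\le K\|\phi\|_1(D_0+c_jD_1)+Kc_j\|\nabla\phi\|_1D_0.
\end{align*}
Let $N\ge0$ be the least integer with $c_N\le D_0$. Then $(N+1)D_0\le K\mu(D_0)$ and $|(A-A_N)\cdot\nabla v|\le KD_0$. Summing over $0\le j\le N$ proves \eqref{key}.

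\medskip\noindent{\bf Step 4. Case (c).}
Now $q$ is a scalar. Since $\sigma$ is invertible, $p^0=(\Th^0_x)^d$ and $\Th_x$ are smooth functions of $(x,R)$. We can therefore write
$$\tilde F(x,R,p^0+q\Th_x)=\tilde F(x,R,p^0)+\Th_x\cdot E(x,R,q),\qquad E=q\int_0^1\tilde F_P(x,R,p^0+lq\Th_x)dl.$$
The map $E$ is Lipschitz for bounded $(R,q)$, because $\gamma=2$. Define
$$\cE(x,y)=E\big(x,R^1(x),\Th^{0,1}_y(r,x,y;r,x)\big).$$
By Lemma \ref{lem:eval}, $\cE$ is bounded and continuous, with modulus $K\mu$ in $x$ uniformly in $y$. Also
$$\delta f=\Th^1_x\cdot\cE(x,\Th^1)-\Th^2_x\cdot\cE(x,\Th^2)+O(D).$$
Let $\hat\cE$ be the mollification of $\cE$ in $x$ at scale $D_0$. Then $|\hat\cE-\cE|+D_0|\nabla_x\hat\cE|\le K\mu(D_0)$. Since $y$ is a scalar,
$$\Th^1_x\cdot\hat\cE(x,\Th^1)-\Th^2_x\cdot\hat\cE(x,\Th^2)={\rm div}\int_{\Th^2}^{\Th^1}\hat\cE(x,y)dy-\int_{\Th^2}^{\Th^1}{\rm div}_x\hat\cE(x,y)dy.$$
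The first integral is bounded by $KD_0$, and the second by $K\mu(D_0)$. Testing against $\phi$ proves \eqref{key}. \qed

\subsection{Tools for the Constructions}

From now on $n=1$, $a=1$, and $\tau$ denotes reversed time. We work on $0<\tau\le\tau_0$, where $\tau_0\le\frac14$ will be decreased finitely many times. The basic length scale is
$$\rho(\tau)=2^{-1/\tau},\qquad\rho'=(\log2)\tau^{-2}\rho,\qquad\rho''=(\log2)(\log2-2\tau)\tau^{-4}\rho>0.$$
Fix $\chi\ge0$, supported in $[-1,1]$, such that $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$ and all positive powers of $\chi$ are smooth. Normalizing $\exp(-1/(1-s^2))$ gives such a function. Put $\chi_k(\tau)=\chi(1/\tau-k)$. At time $\tau$, only $k=\lfloor1/\tau\rfloor$ and $k=\lfloor1/\tau\rfloor+1$ can contribute, and for these $\rho/2\le2^{-k}\le2\rho$.

For $\kappa\in\R$, let $\cS_\kappa$ be the class of smooth functions $f(\tau,x)$, $2\pi$-periodic in $x$ and possibly complex, such that for every $j\ge0$
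$$|\partial_\tau^jf(\tau,x)|\le K_j\tau^{-N_j}\rho(\tau)^\kappa\qquad\hbox{for some }K_j,N_j.$$
No bound on $x$-derivatives is included. We have $\cS_\kappa\cS_{\kappa'}\subset\cS_{\kappa+\kappa'}$. The class $\cS_\kappa$ is stable under $\partial_\tau$ and under the spatial mean $\av\cdot$. For $\kappa>0$ it is also stable under $\int_0^\tau$, and we extend its elements by zero to $\tau\le0$.

Call $f$ {\it finely periodic} if $f(\tau,\cdot)$ has period $2\pi2^{-\lfloor1/\tau\rfloor}$ for every $\tau$. This period is at most $4\pi\rho(\tau)$, and it is also a period at all earlier times.

\begin{lemma}\label{lem:S}
Let $c_0\in\mathbb C$, $B,C\in\cS_{1/2}$, and $f\in\cS_\kappa$ with $\kappa>0$. The solution of
$$w_\tau=w_{xx}+(c_0+B)w_x+Cw+f,\qquad w(0)=0,$$
satisfies $w,w_x,w_{xx}\in\cS_\kappa$. If $B,C,f$ are finely periodic, then so is $w$, and
$$w_x\in\cS_{\kappa+1},\qquad w-\av w\in\cS_{\kappa+2}.$$
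\end{lemma}

\begin{proof}
By \eqref{C1}, there is a unique mild solution, and
$$\|w(\tau)\|_{C^1}\le K\sup_{\tau'\le\tau}\|f(\tau')\|.$$
It is smooth for $\tau>0$ by interior regularity. The extended functions $B,C,f$ are smooth in $\tau$ with values in $C_b$. Applying the displayed estimate to backward difference quotients, we see that $\partial^j_\tau w$ solves the same equation, with zero initial value and source
$$\partial_\tau^jf+\sum_{i=1}^j\binom ji\big(\partial_\tau^iB\,\partial_\tau^{j-i}w_x+\partial_\tau^iC\,\partial_\tau^{j-i}w\big).$$
Each function $\tau^{-N}\rho^\kappa$ is increasing near $0$. Induction on $j$ thus gives $w,w_x\in\cS_\kappa$, and the equation gives $w_{xx}\in\cS_\kappa$.

Fine periodicity of $w$ follows from uniqueness on $[0,\tau]$, and it passes to $\partial_\tau^jw$ through left derivatives. A periodic function of mean zero is bounded by its period times the supremum of its derivative. Apply this first to $\partial_\tau^jw_x$ and then to $\partial_\tau^j(w-\av w)$.
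\end{proof}

\begin{lemma}\label{lem:hol}
Let $0<\beta<1$, and let $\mathsf d\ge0$ be a bounded Lipschitz function on an open convex set. Suppose that $G=0$ on $\{\mathsf d=0\}$. Suppose also that $G$ is $C^2$ on $\{\mathsf d>0\}$, with $|\nabla^kG|\le K\mathsf d^{1+\beta-k}$ for $k=0,1,2$. Then $G\in C_b^{1,\beta}$.
\end{lemma}

\begin{proof}
The bound for $k=0$ shows that $G$ is differentiable on $\{\mathsf d=0\}$, with zero gradient. If $2\,{\rm Lip}(\mathsf d)|y-y'|<\mathsf d(y)$, then $\mathsf d\ge\mathsf d(y)/2$ on the segment from $y$ to $y'$, and we use the bound for $k=2$. Otherwise $\mathsf d(y)+\mathsf d(y')\le K|y-y'|$, and we use the bound for $k=1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:non}}

It suffices to take $n=1$ and $m=2$. Further components of $X$ can be independent Brownian motions, and further components of $Y$ can be zero. Put $\alpha=1/\gamma\in[\frac12,1]$. We prescribe an oscillating strategy, compute its backward state, and then choose $G$ so that the strategy is an equilibrium.

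\medskip\noindent{\bf Step 1. The control set.}
Choose a non-increasing function $\mathsf b$, smooth away from $0$ and constant on each of $(-\infty,-1]$ and $[1,\infty)$, such that
$$\mathsf b(p)=\tfrac12\big(|p|^\gamma-p\big)\qquad\hbox{for }|p|\le\tfrac14.$$
This is possible because $\gamma4^{1-\gamma}\le1$. Put $\mathsf l(p)=-\int_0^p\xi\mathsf b'(\xi)d\xi\ge0$, so that
$$\mathsf l(p)=\frac{p^2}4-\frac{\gamma}{2(\gamma+1)}p|p|^\gamma\qquad\hbox{for }|p|\le\tfrac14.$$
Let $U=\{(\mathsf b(p),\mathsf l(p)):|p|\le1\}\subset\R^2$. Take $b(u)=u_1$ and $g^0(u)=u_2$ near $U$, cut off elsewhere. We have
$$\big[P\mathsf b(p)+\mathsf l(p)\big]-\big[P\mathsf b(P)+\mathsf l(P)\big]=\int_P^p(P-\xi)\mathsf b'(\xi)d\xi\ge0.$$
Equality forces $\mathsf b'=0$ almost everywhere between $P$ and $p$, in which case they give the same point of $U$. So, for any $g$ independent of $u$, the unique minimizer is $\psi(P)=(\mathsf b(P),\mathsf l(P))$. It satisfies (H3)$_\gamma$ and is smooth when $\gamma=2$.

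Only $|P|\le\frac14$ will occur below. For $\gamma=1$, on this range $\mathsf b=P^-$ and $\mathsf l=\frac12(P^-)^2$. These are also the drift and the running cost selected by the data $U=[0,1]$, $b=u$, $g^0=\frac12u^2$. Hence the proof covers those data too.

\medskip\noindent{\bf Step 2. The strategy.}
Let $\omega$ be the $2\pi$-periodic extension of the difference of two translates of a nonnegative bump function whose positive powers are all smooth. Choose their supports to be disjoint subsets of $(\frac{3\pi}4,\frac{5\pi}4)$, and normalize so that $\av{|\omega|^\gamma}=2$. Then $\av\omega=0$, and $\omega(x)$ and $\omega(2x)$ have disjoint supports. Let $\omega_1$ be a periodic primitive of $\omega$, and define
$$v=\sum_k(\rho''\chi_k)^\alpha2^{-k}\omega_1(2^kx),\qquad\Pi=v_x=\sum_k(\rho''\chi_k)^\alpha\omega(2^kx).$$
These functions are finely periodic, and $\partial_x^jv\in\cS_{1+\alpha-j}$. Decrease $\tau_0$ so that $|\Pi|\le\frac14$. Disjointness of the supports gives
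$$|\Pi|^\gamma=\rho''\sum_k\chi_k|\omega(2^kx)|^\gamma\in\cS_1.$$
The drift $B=\mathsf b(\Pi)$ and the running cost $L=\mathsf l(\Pi)$ are therefore finely periodic, with
\begin{equation}\label{BL}
B\in\cS_\alpha,\qquad\av B=\rho'',\qquad L\in\cS_1,\qquad\av L\ge\tfrac14\av{(\Pi^-)^2}\ge(\rho'')^{2\alpha}/K.
\end{equation}

Put $\cD=\partial_\tau-\partial_{xx}-B\partial_x$ and solve, with zero initial values,
$$\cD\eta=B,\qquad\cD\nu=\eta,\qquad\cD\theta=L.$$
Lemma \ref{lem:S} gives $\eta_x\in\cS_{1+\alpha}$ and $\eta-\av\eta\in\cS_{2+\alpha}$. Taking means, we get $\av\eta'=\rho''+\av{B\eta_x}$, and $B\eta_x\in\cS_{1+2\alpha}\subset\cS_2$. Hence $\eta-\rho'\in\cS_2$, and in particular $\eta\in\cS_1$. Now apply the lemma to $\nu$ and $\theta$, and use $\av\nu'=\av\eta+\av{B\nu_x}$. Altogether,
\begin{equation}\label{est}
\begin{aligned}
\eta-\rho'&\in\cS_2,&\qquad\eta_x&\in\cS_{1+\alpha},&\qquad\eta_{xx}&\in\cS_\alpha,\\
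\nu-\rho&\in\cS_2,&\nu_x&\in\cS_2,&\nu_{xx}&\in\cS_1,\\
\theta-\av\theta&\in\cS_3,&\theta_x&\in\cS_2,&\theta_{xx}&\in\cS_1.
\end{aligned}
\end{equation}

\medskip\noindent{\bf Step 3. The cost in flat coordinates.}
Let $\Phi(x,\tau)=(x+\eta,\nu)$. Its Jacobian $\Delta=(1+\eta_x)\nu_\tau-\eta_\tau\nu_x$ satisfies $\Delta-\rho'\in\cS_2$ and $\Delta_x\in\cS_1$. After decreasing $\tau_0$, we have
$$|\eta_x|\le\tfrac12,\qquad\rho/2<\nu<2\rho,\qquad\Delta\ge\rho'/2,\qquad1/\Delta\in\cS_{-1}.$$
For each $\tau$, the map $x\mapsto x+\eta$ is an increasing diffeomorphism of $\R$. When $x+\eta$ is held fixed, $\nu$ increases with $\tau$ at the rate $\Delta/(1+\eta_x)>0$, starting from $0$. Thus $\Phi$ is a diffeomorphism from $\R\times(0,\tau_0)$ onto a region containing a strip $\R\times(0,2d_0)$.

Define $\hat G(y_1,y_2)$ for $y_2<2d_0$ by setting $\hat G=0$ for $y_2\le0$ and
$$\hat G\circ\Phi=\Lambda:=v-\theta+\av\theta$$
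on the strip. This function is $2\pi$-periodic in $y_1$. By \eqref{est}, $\partial_x^k\Lambda\in\cS_{1+\alpha-k}$ for $k=0,1,2$. The chain rule reads
$$\nabla_y=M_1\partial_x+M_2\partial_\tau,\qquad M_1=\frac{(\nu_\tau,\,-\eta_\tau)}\Delta,\qquad M_2=\frac{(-\nu_x,\,1+\eta_x)}\Delta,$$
where $M_1,\partial_xM_1\in\cS_0$ and $M_2,\partial_xM_2\in\cS_{-1}$. Hence $(\nabla\hat G)\circ\Phi\in\cS_\alpha$, and its $x$-derivative belongs to $\cS_{\alpha-1}$. A second application gives $(\nabla^2\hat G)\circ\Phi\in\cS_{\alpha-1}$. Since $y_2=\nu$ is comparable to $\rho$, for every $\beta\in(0,\alpha)$ we obtain
\begin{equation}\label{Ghat}
|\nabla^k\hat G(y)|\le K_\beta\,y_2^{1+\beta-k},\qquad k=0,1,2,\quad0<y_2<2d_0.
\end{equation}
By Lemma \ref{lem:hol}, $\hat G\in C^{1,\beta}_b$.

\medskip\noindent{\bf Step 4. Bounded data and the equilibria.}
Identify $\R^2$ with $\mathbb C$. Let $G$ vanish on the closed unit disc, and set
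$$G(e^{y_2+iy_1})=\hat G(y_1,y_2)\qquad\hbox{for }y_2\le d_0,$$
with a smooth cutoff in $d_0<y_2<2d_0$. Then $G$ has compact support and belongs to $C_b^{1,\beta}$ for all $\beta<\alpha$. Take
$$h(x)=e^{ix},\qquad g(x,y,z)=y\,{\rm Arg}(e^{-ix}y)-\frac{z^2}{2y}\quad\hbox{for }|e^{-ix}y-1|\le\tfrac12,\ |z|\le2.$$
Extend $g$ using a smooth cutoff in $(e^{-ix}y,z)$. Then (H1) holds.

Let $\varphi=\nu+i(x+\eta)$ and $\vartheta=e^\varphi$. Since $\cD(x+\eta)=0$, we have $\cD\varphi=\eta$. Therefore
$$\cD\vartheta=\vartheta(\eta-\varphi_x^2)=g(x,\vartheta,\sqrt2\vartheta_x)\qquad\hbox{for }\tau\le\tau_1,$$
where $\tau_1>0$ is so small that neither cutoff is reached. This includes $\tau\le0$, where $\vartheta=e^{ix}$ and $B=0$. By \eqref{est}, $\vartheta$ and $\theta$ are $C^{1,2}$ across $\tau=0$.

For $0\le\lambda\le T\wedge\tau_1$, define
$$\Psi^\lambda(s,x)=\psi(\Pi(\lambda-s,x)),\qquad\Th(s,x)=\vartheta(\lambda-s,x),\qquad\Th^0(\zeta;s,x)=\theta(\lambda-s,x)+G(y).$$
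These functions solve \eqref{eval} classically. The terminal conditions hold because $\lambda-T\le0$. Moreover,
$$V=\theta+G(\vartheta)=\theta+\Lambda=v+\av\theta,\qquad P=V_x=\Pi.$$
So \eqref{hjb} holds, and $\Psi^\lambda$ is an equilibrium strategy by Theorem \ref{thm:ver}.

\medskip\noindent{\bf Step 5. Ordering of the costs.}
We have $J(0,x;\Psi^\lambda)=(v+\av\theta)(\lambda,x)$, and
$$\partial_\tau(v+\av\theta)=\av L+\av{B\theta_x}+v_\tau.$$
Here $\av{B\theta_x}\in\cS_{2+\alpha}$. For small $\tau$ we have $(\rho'')^\alpha\ge\rho''\ge\tau^{-4}\rho/K$, and hence
$$|v_\tau|\le K\tau^{-2}\rho\,(\rho'')^\alpha\le K\tau^2(\rho'')^{2\alpha}.$$
By \eqref{BL}, the term $\av L$ dominates. After decreasing $\tau_1$, the derivative is positive on $(0,\tau_1]$. \qed

\begin{proof}[Proof of Corollary \ref{cor:inst}]
Let $t_k\downarrow0$ with $t_k\le\tau_1/2$. Obtain $G_k$ by multiplying $\hat G$ by a fixed smooth function of $y_2/\rho(t_k)$ that vanishes below $\frac14$ and equals $1$ above $\frac12$. The functions $G_k$ are smooth and converge uniformly to $G$, and \eqref{Ghat} holds uniformly in $k$. By interpolation, $G_k\to G$ in $C^{1,\beta}_b$ for every $\beta<\frac12$.

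Take $h^1_k=h$ and $F^1_k=0$. Then $\psi(0)$ is an equilibrium, with cost $0$. Next take $h^2_k=\vartheta(t_k,\cdot)$ and $F^2_k=\theta(t_k,\cdot)$. These converge in $C^2_b$ to $h$ and $0$, by \eqref{est} and $\theta\in\cS_1$. Since $\nu>\rho(t_k)/2$ for $\tau\ge t_k$, Step 4 shows that $\psi(\Pi(t_k+T-s,x))$ is an equilibrium. By Step 5, its cost at time $0$ is at least $\min_x(v+\av\theta)(T,x)>0$. Both equilibria are unique by Theorem \ref{thm:uni}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:mom}}

Here $g=0$ and $h(x)=(e^{ix},e^{2ix})$. Apply Theorem \ref{thm:ver}(i) with $U=[-M,M]$ for all large $M$, cutting off $b$ and $g^0$ outside $U$. It shows that a bounded continuous $\Psi$ is an equilibrium if and only if $\Psi=-P$. The proof of Theorem \ref{thm:uni}(b) uses $\psi$ only through \eqref{hjb} and its regularity. It therefore applies with $\psi(P)=-P$, and gives the first assertion. We now construct the example.

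\medskip\noindent{\bf Step 1. The strategy.}
Set
$$\Pi=\sum_k(\rho\chi_k)^{1/2}\big[\cos(2^kx)+\cos((2^k+1)x)\big].$$
Expanding $\Pi^2$ gives $\rho(1+\cos x)$ plus a bounded number of modes whose frequencies are comparable to $1/\rho$. Dividing each high mode by its squared frequency, we obtain $\Xi_1,\Xi_2$ such that
$$\Pi=-\partial_{xx}\Xi_1,\qquad\tfrac12\Pi^2=\tfrac12\rho(1+\cos x)-\partial_{xx}\Xi_2,\qquad\partial_x^k\Xi_1\in\cS_{5/2-k},\quad\partial_x^k\Xi_2\in\cS_{3-k}.$$
All equations below have zero initial values. Solve $\varphi_\tau=\varphi_{xx}-\frac14\Pi^2(1+\varphi)$ and, for small $\tau_0$, put $\theta=-2\log(1+\varphi)$. By Lemma \ref{lem:S}, $\theta,\theta_x,\theta_{xx}\in\cS_1$. With $B=\Pi-\theta_x\in\cS_{1/2}$, we have
\begin{equation}\label{theta}
\theta_\tau-\theta_{xx}=\tfrac12(\Pi^2-\theta_x^2)=B\theta_x+\tfrac12B^2.
\end{equation}
Let $c(\tau)=\frac12\int_0^\tau e^{-t}\rho(\tau-t)dt\in\cS_1$. The function $\theta-\frac12\int_0^\tau\rho-c\cos x-\Xi_2$ solves the heat equation with source $-\frac12\theta_x^2-\partial_\tau\Xi_2\in\cS_2$. Its $x$-derivative thus belongs to $\cS_2$, and
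\begin{equation}\label{B}
B-\Pi-c\sin x\in\cS_2.
\end{equation}

\medskip\noindent{\bf Step 2. The Fourier coefficients.}
For $j=\pm1,2$, the function $e^{ijx-j^2\tau}(1+w_j)$ is annihilated by $\partial_\tau-\partial_{xx}-B\partial_x$ if
$$\cD_jw_j=B(\partial_xw_j+ijw_j)+ijB,\qquad\cD_j=\partial_\tau-\partial_{xx}-2ij\partial_x.$$
By Lemma \ref{lem:S}, the solution $w_j$ and its first two $x$-derivatives belong to $\cS_{1/2}$. Also $w_{-1}=\overline{w_1}$. The solution of $\cD_j\hat w_j=ijc\sin x$ is
$$\hat w_j=\frac j2\int_0^\tau c(\tau-t)\big[e^{ix-(1+2j)t}-e^{-ix-(1-2j)t}\big]dt,\qquad\hat w_j,\ \partial_x\hat w_j\in\cS_1.$$
Since $\cD_j\Xi_1-\Pi\in\cS_{3/2}$, relation \eqref{B} gives
$$\cD_j(w_j-\hat w_j-ij\Xi_1)\in B(\partial_xw_j+ijw_j)+\cS_{3/2}.$$
The right side lies in $\cS_1$, so Lemma \ref{lem:S} yields $w_j,\partial_xw_j\in\cS_1$. The right side therefore lies in $\cS_{3/2}$, and a second application yields $w_j-\hat w_j\in\cS_{3/2}$.

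\medskip\noindent{\bf Step 3. Separation from the Gaussian laws.}
The function
$$I(y_1,y_2)=\frac{y_2}{y_1^3\,\overline{y_1}}-1$$
vanishes at the first two Fourier coefficients of every Gaussian law. At the coefficients from Step 2, its value is
$$I_*=\frac{1+w_2}{(1+w_1)^3(1+w_{-1})}-1\in\hat w_2-3\hat w_1-\hat w_{-1}+\cS_{3/2}.$$
The main term equals $\frac12\int_0^\tau c(\tau-t)[k_+(t)e^{ix}-k_-(t)e^{-ix}]dt$, where
\begin{align*}
k_+(t)&=2e^{-5t}-3e^{-3t}+e^t=12t^2-28t^3+O(t^4),\\
k_-(t)&=2e^{3t}-3e^t+e^{-3t}=12t^2+4t^3+O(t^4).
\end{align*}
For small $t$, we have $k_+\ge0$ and $k_--k_+\ge t^3$. Also $\rho(\tau-t)\ge\rho(\tau)/16$ for $0\le t\le2\tau^2$. It follows that $c(\tau-t)\ge\tau^2\rho(\tau)/K$ for $0\le t\le\tau^2$. The main term thus has modulus at least
$$\frac12\int_0^{\tau^2}c(\tau-t)t^3dt\ge\tau^{10}\rho(\tau)/K.$$
After decreasing $\tau_0$, we conclude that
\begin{equation}\label{sep}
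\tau^{11}\rho(\tau)\le|I_*(\tau,x)|\le1\qquad\hbox{for all }x\hbox{ and }0<\tau\le\tau_0.
\end{equation}

\medskip\noindent{\bf Step 4. The cost.}
For small $\tau_0$, the map $(\tau,x)\mapsto-\tau+ix+\log(1+w_1)$ on $\{\tau<\tau_0\}$ is a $C^2$-small periodic perturbation of a linear isomorphism. Put $\lambda=T\wedge(\tau_0/2)$. The relations
$$y_1=e^{\lambda-T}e^{ix-\tau}(1+w_1(\tau,x)),\qquad I=I(y_1,y_2)$$
then define $C^2$ coordinates $(\tau,x\bmod2\pi,I)$ on an open subset of $\mathbb C^2$.

Let $\phi_1$ be smooth, zero on $[0,\frac12]$, and one on $[1,\infty)$. Let $\phi_2(\tau,I)$ be smooth, equal to one if $\tau\le\tau_0/2$ and $|I|\le1$, and zero if $\tau\ge3\tau_0/4$ or $|I|\ge2$. Define
$$G(y)=\partial_x\Xi_1(\tau,x)\,\phi_1\Big(\frac{|I|}{\tau^{11}\rho(\tau)}\Big)\phi_2(\tau,I)\qquad\hbox{for }0<\tau<\tau_0,$$
and $G=0$ elsewhere. Its support is a compact subset of the coordinate domain. In the coordinates $(\tau,x,I)$, its derivatives of order $k\le2$ are bounded by $K\tau^{-N}\rho^{3/2-k}$. Lemma \ref{lem:hol}, with $\mathsf d=\rho(\tau)$, gives $G\in C_b^{1,\beta}$ for all $\beta<\frac12$. Note also that $G$ and $\nabla G$ vanish on $\{I=0\}$.

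For $\Psi=0$ the terminal law is Gaussian. Hence $V=0$ and $P=0$, so this strategy is an equilibrium.

For $\Psi(s,x)=B(\lambda-s,x)$, Step 2 and \eqref{theta} show that \eqref{eval} is solved by
$$\Th_j(s,x)=e^{ijx-j^2(T-s)}\big(1+w_j(\lambda-s,x)\big),\quad j=1,2,\qquad\Th^0=\theta(\lambda-s,x)+G(y).$$
The point $\Th(s,x)$ has coordinates $(\lambda-s,x,I_*)$. By \eqref{sep}, $G(\Th)=\partial_x\Xi_1$. Consequently
$$P=\theta_x+\partial_{xx}\Xi_1=\theta_x-\Pi=-\Psi.$$
So this strategy is also an equilibrium. It is not zero, since $\av{\Pi^2}=\rho$ and $\theta_x\in\cS_1$. \qed

\begin{thebibliography}{99}\small

\bibitem{BCD} H. Bahouri, J.-Y. Chemin, and R. Danchin, {\it Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.

\bibitem{BKM} T. Bj\"ork, M. Khapko, and A. Murgoci, On time-inconsistent stochastic control in continuous time, {\it Finance Stoch.}, 21 (2017), 331--360.

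\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi Jr., Dissipative continuous Euler flows, {\it Invent. Math.}, 193 (2013), 377--407.

\bibitem{EL} I. Ekeland and A. Lazrak, Being serious about non-commitment: subgame perfect equilibrium in continuous time, arXiv:math/0604264.

\bibitem{Friedman} A. Friedman, {\it Partial Differential Equations of Parabolic Type}, Prentice-Hall, 1964.

\bibitem{HP} C. Hern\'andez and D. Possama\"\i, Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents, {\it Ann. Appl. Probab.}, 33 (2023), 1396--1458.

\bibitem{HYZ} Y.-J. Huang, X. Yu, and K. Zhang, Policy iteration achieves regularized equilibrium under time inconsistency, arXiv:2603.06145.

\bibitem{LLLY} D. Landriault, B. Li, D. Li, and V. R. Young, Equilibrium strategies for the mean-variance investment problem over a random horizon, {\it SIAM J. Financial Math.}, 9 (2018), 1046--1073.

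\bibitem{LMW} Q. L\"u, B. Ma, and H. Wang, Global well-posedness of fully nonlinear equilibrium HJB equations, arXiv:2612.24784.

\bibitem{Ver} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, {\it Math. USSR-Sb.}, 39 (1981), 387--403.

\bibitem{WYZ} H. Wang, J. Yong, and C. Zhou, Optimal controls for forward-backward stochastic differential equations: time-inconsistency and time-consistent solutions, {\it J. Math. Pures Appl.}, 190 (2024), 103603; arXiv:2209.08994.

\bibitem{Yong08} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, {\it Probab. Theory Related Fields}, 142 (2008), 21--77.

\bibitem{Yong12} J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, {\it Math. Control Relat. Fields}, 2 (2012), 271--329.

\bibitem{Young} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, {\it Acta Math.}, 67 (1936), 251--282.

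\end{thebibliography}
\end{document}
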